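\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{A Short Proof that Risk Consistency Implies $L_p$-Consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of K\"ohler states that risk consistency implies $L_p$-consistency for
convex, distance-based loss functions of lower growth type $p$, provided that the
Bayes risk is finite and the Bayes function is unique and $p$-integrable. We give a
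short proof whose only tools are Fatou's lemma and dominated convergence. Its key
step is that the maximum of two predictors has excess risk at most the sum of their
excess risks. The proof uses no conditional distributions, self-calibration or
equi-integrability, and it shows that continuity of the loss can replace convexity.
It also adapts to shifted loss functions.

\vspace*{1ex}\noindent\textbf{Keywords:} machine learning, consistency, regression,
excess risk, distance-based loss functions
\end{abstract}

\section{Introduction}

In non-parametric regression, a function $f$ is used to predict an output $Y$ from
an input $X$, where $(X,Y)$ has an unknown distribution $\PP$. Given a loss function
$L$, the \emph{risk} of $f$ and the \emph{Bayes risk} are
\[
  \risk(f):=\int L(y,f(x))\dd\PP(x,y),\qquad
  \risk^*:=\inf\{\risk(f)\mid f\colon\X\to\R\text{ measurable}\},
\]
and a function $f^*$ attaining the infimum is a \emph{Bayes function}. Predictors
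$f_n$ are \emph{risk consistent} if $\risk(f_n)\to\risk^*$, and
\emph{$L_p$-consistent} if $\|f_n-f^*\|_{L_p(\PP_X)}\to0$. For predictors learned
from random data, both limits are understood in probability.

\citet{koehler} proved that the first property implies the second for a large class
of convex loss functions, and deduced the $L_p$-consistency of regularized kernel
methods. His proof takes convergence in probability from the self-calibration theory
of \citet{sc2008} and strengthens it to $L_p$-convergence by equi-integrability.

We replace both stages by one observation: Near-minimizers of the risk remain
near-minimizers under pointwise maxima and minima. The upper and lower envelopes of
a sequence with summable excess risks therefore close in on $f^*$. This gives almost
sure convergence and an integrable majorant at the same time.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the
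results and relates them to earlier work. The main result is
Theorem~\ref{thm:main}. Its proof opens Appendix~\ref{app:reg} and depends on no
other result of this paper. The remaining statements are supplements.

\section{Prerequisites}\label{sec:pre}

We work in the following setting, which contains that of \citet{koehler}.

\begin{assumption}
$\X$ is a measurable space, $\Y\subseteq\R$ is closed, and $\PP$ is a probability
measure on $\X\times\Y$ with marginal $\PP_X$ on $\X$.
\end{assumption}

The terminology for loss functions follows \citet{sc2008}.

\begin{definition}
A loss function $L\colon\Y\times\R\to[0,\infty)$ is \emph{distance-based} if
$L(y,t)=\psi(y-t)$ for a measurable $\psi\colon\R\to[0,\infty)$ with $\psi(0)=0$. It
is continuous, Lipschitz continuous or convex if $\psi$ is. It has
\begin{enumerate}
\item[(i)] \emph{lower growth type $p$} if $\psi(r)\ge c|r|^p-1$ for some $c>0$ and
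all $r\in\R$;
\item[(ii)] \emph{upper growth type $p$} if $\psi(r)\le c(|r|^p+1)$ for some $c>0$
and all $r\in\R$.
\end{enumerate}
\end{definition}

We write $\|\cdot\|_p$ for the norm of $L_p(\PP_X)$, and $f\vee g$ and $f\wedge g$
for the pointwise maximum and minimum. If $\risk^*<\infty$, the \emph{excess risk}
of $f$ is $\exc(f):=\risk(f)-\risk^*\in[0,\infty]$.

\section{From Risk Consistency to $L_p$-Consistency}\label{sec:main}

Section~\ref{sec:reg} contains the main theorem. Section~\ref{sec:shift} shows what
the same argument gives for shifted loss functions.

\subsection{Regular loss functions}\label{sec:reg}

For the least squares loss, the implication follows from the classical identity
$\exc(f)=\|f-f^*\|_2^2$, see \citet[Proposition~1]{cucker}. For the pinball loss, it
is due to \citet{hable}, and \citet{sc2011} gave quantitative bounds under further
assumptions on $\PP$. For convex losses, \citet[Corollary~3.62]{sc2008} obtained
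convergence in $\PP_X$-probability. The general $L_p$-statement is Theorem~3.2 of
\citet{koehler}.\footnote{Theorem numbers and descriptions of proofs refer to the
arXiv version of March 2023.} We prove it in the following form.

\begin{theorem}\label{thm:main}
Let $L$ be a continuous, distance-based loss function of lower growth type
$p\in[1,\infty)$. Suppose that $\risk^*<\infty$ and that there is a $\PP_X$-almost
surely (a.s.) unique Bayes function $f^*$. Then every sequence of measurable
functions $f_n\colon\X\to\R$ satisfies
\[
  \lim_{n\to\infty}\risk(f_n)=\risk^*
  \qquad\Rightarrow\qquad
  \lim_{n\to\infty}\|f_n-f^*\|_p=0.
\]
\end{theorem}

K\"ohler's theorem is the case in which $L$ is convex and $f^*,f_n\in L_p(\PP_X)$.
It is covered in full, because every convex function $\psi\colon\R\to\R$ is
continuous.

The devices in our proof are classical. Passing to a subsequence with summable
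errors in order to obtain a majorant comes from the usual proof of the
Riesz--Fischer theorem. A well-known proof of the Hahn decomposition combines such a
subsequence with the identity $\mu(A\cup B)+\mu(A\cap B)=\mu(A)+\mu(B)$ and takes
the limit superior of nearly optimal sets. Stability of exact minimizers under
$\vee$ and $\wedge$ is basic to submodular optimization \citep{topkis}. Our
contribution is to notice that these devices suffice for Theorem~\ref{thm:main}; we
know of no earlier proof of it along these lines. In optimization, the conclusion of
the theorem is called Tikhonov well-posedness, see \citet{dz} and, for non-convex
functionals, \citet{villa}.

The version for random predictors is immediate.

\begin{corollary}\label{cor:random}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon>0$ there is
a $\delta>0$ such that $\exc(f)\le\delta$ implies $\|f-f^*\|_p\le\varepsilon$. In
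particular, risk consistency in probability implies $L_p$-consistency in
probability.
\end{corollary}

To complete the equivalence of the two notions, we also record the easier converse
\citep[Theorem~3.4]{koehler}. We include the standard dominated convergence argument
for it.

\begin{theorem}\label{thm:converse}
Let $L$ be a continuous, distance-based loss function of upper growth type
$p\in[1,\infty)$, and let $\int|y|^p\dd\PP<\infty$. If $f_n\to f$ in $L_p(\PP_X)$,
then $\risk(f_n)\to\risk(f)$.
\end{theorem}

\subsection{Shifted loss functions}\label{sec:shift}

For heavy-tailed distributions, one often replaces $L(y,t)$ by the \emph{shifted
loss} $L(y,t)-L(y,0)$, see \citet{cvs}. If $L$ is distance-based and Lipschitz
continuous, the shifted risk
\[
  \risk_{\mathrm{sh}}(f):=\int\big(\psi(y-f(x))-\psi(y)\big)\dd\PP(x,y)
\]
is finite and Lipschitz continuous on $L_1(\PP_X)$, with no moment condition on
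$\PP$. \citet[Propositions~3.6 and~3.7]{koehler} showed that its minimizing
sequences need not converge in $L_1(\PP_X)$. The envelope argument identifies the
only obstruction.

\begin{theorem}\label{thm:shift}
Let $L$ be distance-based and Lipschitz continuous. Suppose that
$\risk_{\mathrm{sh}}$ has an a.s.\ unique minimizer $f^*$ on $L_1(\PP_X)$, and put
$\exc_{\mathrm{sh}}(f):=\risk_{\mathrm{sh}}(f)-\risk_{\mathrm{sh}}(f^*)$. Then the
following are equivalent:
\begin{enumerate}
\item[(i)] Every sequence in $L_1(\PP_X)$ with $\exc_{\mathrm{sh}}(f_n)\to0$
satisfies $\|f_n-f^*\|_1\to0$.
\item[(ii)] For some $\delta>0$, the set
$\{f\in L_1(\PP_X)\mid\exc_{\mathrm{sh}}(f)\le\delta\}$ is bounded in $L_1(\PP_X)$.
\end{enumerate}
\end{theorem}

Condition (ii) is easy to check for the $\tau$-pinball loss, given by
$\psi(r)=\max\{\tau r,(\tau-1)r\}$ with $\tau\in(0,1)$. This recovers case (ii) of
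\citet[Theorem~3.9]{koehler}, without the assumption made there that the conditional
distribution has no atom at the quantile.

\begin{corollary}\label{cor:pin}
Let $L$ be the $\tau$-pinball loss, let $q\in L_1(\PP_X)$, and let $c_1,c_2>0$.
Suppose that, for $\PP_X$-almost all $x$, the conditional distribution
$\PP(\cdot\mid x)$ has the unique $\tau$-quantile $q(x)$ and gives mass at least
$c_2$ to each of the intervals $(q(x)-c_1,q(x))$ and $(q(x),q(x)+c_1)$. Then $q$ is
the a.s.\ unique minimizer of $\risk_{\mathrm{sh}}$ on $L_1(\PP_X)$, and
Theorem~\ref{thm:shift}(i) holds with $f^*=q$.
\end{corollary}

\section{Discussion}

The earlier proof of Theorem~\ref{thm:main} rests on a self-calibration result,
which analyzes the risk conditionally on $X=x$. It then transfers convergence in
probability from the predictors to their losses, proves that the losses are
equi-integrable, transfers this property back to the predictors, and applies
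Vitali's theorem. The proof below needs none of these steps. It works with the
unconditional risk throughout and consists of one identity, Fatou's lemma and
dominated convergence.

The argument relies on the order of $\R$ and on the Bayes function being optimal
among all measurable functions. The class from which the predictors $f_n$ are drawn
need not be closed under maxima and minima. In particular, it may be a reproducing
kernel Hilbert space, as in the applications of \citet[Section~4]{koehler}.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\psi(\pm\infty):=\infty$. By the lower growth bound,
$\psi\colon[-\infty,\infty]\to[0,\infty]$ is continuous. We may now allow predictors
to take the values $\pm\infty$. A predictor of finite risk is a.s.\ finite, so we
still have $\exc(f)\ge0$, with equality only if $f=f^*$ a.s.

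At each point, $f\vee g$ and $f\wedge g$ take the same two values as $f$ and $g$.
Hence
\begin{equation}\label{eq:lattice}
  \exc(f\vee g)+\exc(f\wedge g)=\exc(f)+\exc(g).
\end{equation}
Both terms on the left are non-negative, so each is at most $\exc(f)+\exc(g)$.

Suppose that $\exc(f_n)\to0$ but $\|f_n-f^*\|_p\not\to0$. After passing to a
subsequence, we have $\exc(f_n)\le2^{-n}$ for all $n\ge1$ and
$\inf_n\|f_n-f^*\|_p>0$. Define the envelopes
\[
  u_n:=\sup_{k\ge n}f_k,\qquad \ell_n:=\inf_{k\ge n}f_k.
\]
Fatou's lemma and \eqref{eq:lattice} give
\begin{equation}\label{eq:env}
  \exc(u_n)\le\liminf_{m\to\infty}\exc(f_n\vee\dots\vee f_m)
  \le\sum_{k\ge n}\exc(f_k)\le2^{1-n}.
\end{equation}
The $u_n$ decrease to a limit $u$, and Fatou's lemma gives
$\exc(u)\le\liminf_n\exc(u_n)=0$. Thus $u_n\downarrow f^*$ a.s. The same argument
with minima yields $\exc(\ell_n)\le2^{1-n}$ and $\ell_n\uparrow f^*$ a.s. Both $f_n$
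and $f^*$ therefore lie between $\ell_n$ and $u_n$, and
\begin{equation}\label{eq:squeeze}
  |f_n-f^*|\le u_n-\ell_n\downarrow0\qquad\text{a.s.}
\end{equation}

For $g\in\{u_1,\ell_1\}$, the lower growth bound gives
$c\int|y-g(x)|^p\dd\PP\le\risk(g)+1<\infty$. So $y-\ell_1(x)$ and $y-u_1(x)$ belong
to $L_p(\PP)$, and their difference $u_1-\ell_1$ belongs to $L_p(\PP_X)$. By
\eqref{eq:squeeze} and dominated convergence, $\|f_n-f^*\|_p\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
If no such $\delta$ existed, there would be functions $f_n$ with $\exc(f_n)\le1/n$
and $\|f_n-f^*\|_p>\varepsilon$, contrary to Theorem~\ref{thm:main}. For random
predictors $f_n$, the event $\{\|f_n-f^*\|_p>\varepsilon\}$ is thus contained in
$\{\exc(f_n)>\delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Every subsequence has a further subsequence with $\sum_n\|f_n-f\|_p<\infty$, and it
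suffices to prove convergence along the latter. Then $g:=|f|+\sum_n|f_n-f|$ belongs
to $L_p(\PP_X)$, so $f_n\to f$ a.s. Since $\psi$ is continuous and
$\psi(y-f_n(x))\le c\big((|y|+g(x))^p+1\big)$, dominated convergence gives
$\risk(f_n)\to\risk(f)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:shift}}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
If (ii) fails, there are $f_n\in L_1(\PP_X)$ with $\exc_{\mathrm{sh}}(f_n)\le1/n$
and $\|f_n\|_1\ge n$, so (i) fails.

Now assume (ii). As before, it suffices to prove $\|f_n-f^*\|_1\to0$ for sequences
with $\exc_{\mathrm{sh}}(f_n)\le\delta2^{-n}$. Define $u_n$ and $\ell_n$ as above.
Identity \eqref{eq:lattice} holds for $\exc_{\mathrm{sh}}$ on $L_1(\PP_X)$, so all
finite maxima and minima of the $f_n$ lie in the bounded set from (ii). By Fatou's
lemma, $u_1,\ell_1\in L_1(\PP_X)$.

By dominated convergence, the limits $f_n\vee\dots\vee f_m\uparrow u_n$ and
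$u_n\downarrow u$ thus hold in $L_1(\PP_X)$, where $\exc_{\mathrm{sh}}$ is
continuous. As in \eqref{eq:env}, we obtain
$\exc_{\mathrm{sh}}(u_n)\le\delta2^{1-n}$ and then $\exc_{\mathrm{sh}}(u)=0$. Hence
$u_n\downarrow f^*$ a.s., and likewise $\ell_n\uparrow f^*$ a.s. So
\eqref{eq:squeeze} holds, and dominated convergence gives $\|f_n-f^*\|_1\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pin}]
Let $F_x$ be the distribution function of $\PP(\cdot\mid x)$. Since
$L(y,t)-L(y,t')=\int_{t'}^t(\mathbf 1_{\{y\le s\}}-\tau)\dd s$, Fubini's theorem
gives, for $f\in L_1(\PP_X)$,
\[
  \risk_{\mathrm{sh}}(f)-\risk_{\mathrm{sh}}(q)
  =\int_\X\int_{q(x)}^{f(x)}\big(F_x(s)-\tau\big)\dd s\dd\PP_X(x).
\]
For almost all $x$, uniqueness of the quantile makes $F_x(s)-\tau$ positive for
$s>q(x)$ and negative for $s<q(x)$. So $q$ is the a.s.\ unique minimizer. Moreover,
$F_x(q(x)-)\le\tau\le F_x(q(x))$ and the mass condition give
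$|F_x(s)-\tau|\ge c_2$ whenever $|s-q(x)|\ge c_1$. Therefore
$\exc_{\mathrm{sh}}(f)\ge c_2(\|f-q\|_1-c_1)$, which verifies condition (ii) of
Theorem~\ref{thm:shift}.
\end{proof}

\end{document}
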